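# One Check at a Time: Why a Myopic Area Chair Is Nearly Optimal in AI-Assisted Review

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of AI-assisted reviews depends on how much verification they leave to the Area Chair (AC). Existing workload results assume an AC who plans optimally and needs only an estimate of quality. We study an AC who always performs the check with the largest immediate reduction in uncertainty per unit cost. We prove that, for every Gaussian error structure, assessment menu, and reliability target, this myopic rule needs at most $\rho_*\approx1.3455$ times the minimum workload. We determine $\rho_*$ exactly and show that it cannot be improved. The guarantee extends to decisions: with a suitable stopping rule, the same fixed checklist reproduces the decisions of any adaptive policy at no more than $\rho_*$ times its cost. We also find a stronger workload paradox. Reviews that are better in every direction can make a myopic AC busier, and the worst-case factor is again exactly $\rho_*$. Beyond peer review, our results give a uniform guarantee for dynamic attention allocation under arbitrary correlation, and dimension-free sample-size guarantees for greedy Bayesian A-optimal design.

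## 1 Introduction

Reviews rarely settle a paper's fate on their own. An AC must decide which remaining doubts to investigate and when to stop. Anonymous (2026) formalizes this effort as the minimum cost of estimating quality to a fixed accuracy, and shows that shared AI errors can raise this cost even when every report improves.

Two gaps separate that benchmark from an AC's task. First, the minimum is attained by a plan tailored to one accuracy target, whereas an AC is more likely to check whatever seems most informative and then reconsider. Second, an AC must make a decision. A clear paper needs little checking and a borderline paper needs much more, so the required accuracy is not known in advance.

Both gaps involve the same difficulty. Checks can complement or supersede one another, and the best plan for a demanding target may use none of the checks that are best for a modest one. Myopic acquisition is known to be optimal under restrictions on the correlations (Liang et al., 2022). The uncertainty left by shared AI errors need not satisfy them. This raises a question:

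*How much work can an AC lose by never looking ahead?*

We show that the loss is less than 35%, with no restriction on correlations. Let $z\approx0.72418$ be the unique root in $(0,1)$ of the first equation below, and define $\rho_*$ by the second:

$$\operatorname{artanh}z=\frac{2+z}{(1+z)^2},\qquad \rho_*=\frac4{(1+z)^2}\approx1.3455. \tag{1}$$

The worst-case ratio of myopic to optimal workload is exactly $\rho_*$ (Section 3). The same factor covers every decision whose payoff depends on quality, against policies that choose their checks adaptively (Section 4). It is also the exact price of a new paradox, in which a uniformly better panel increases workload (Section 5). When checks are indivisible, the ratio tends to $\rho_*$ as their signal-to-noise ratio $h$ vanishes, and it grows like $\pi^2h/4$ for large $h$ (Section 6).

### 1.1 Related Work

**AC workload.** Our model is that of Anonymous (2026), who proves that adaptivity does not reduce the cost of meeting a mean-squared-error target. That paper also characterizes when assistance lowers the optimal workload and how much human input restores this property. We study myopic ACs and general decisions.

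**Dynamic information acquisition.** Closest to ours is Liang et al. (2022). With one source per attribute, they show that the myopic policy is optimal for all decision problems if the sources are perpetual substitutes or perpetual complements, or if the precision matrix is diagonally dominant. They also show that a uniformly optimal policy need not exist in general. Liang et al. (2018) prove eventual optimality in discrete time, and Liang & Mu (2020) exhibit learning traps when sources are redundant. Our bounds hold for every covariance, menu, and horizon. The passage from variances to decisions in Section 4 follows the ideas of Greenshtein (1996) and Liang et al. (2022).

**Greedy experimental design.** Greedy construction of designs goes back at least to Wynn (1970). Posterior variance reduction is not submodular. Even for submodular objectives, greedily reaching a prescribed target can cost a logarithmic factor (see Wolsey, 1982). Bian et al. (2017) and Chamon & Ribeiro (2017) guarantee a fraction of the optimal variance reduction. Mussmann (2026) bounds the ratio of greedy to optimal risk at equal budgets by $h+e/(e-1)$, and shows that linear growth in $h$ is necessary. These guarantees allow greedy to miss the optimal risk, so they do not bound the cost of reaching it.

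Our comparison vector comes from the regression form of Bayesian design (Sagnol & Pauwels, 2019), and bounding it by the largest correlation is standard in greedy approximation (DeVore & Temlyakov, 1996). The potential function and the matching instances are, to our knowledge, new.

## 2 Model Formulation

A paper has attributes $x\sim\mathcal N(m_0,\Lambda)$ in $\mathbb R^d$ and quality $q=\theta^\top x$. Each of $K$ reviewers reports $x$ with Gaussian error. Human-only reports have independent errors with covariance $\Sigma$. Assisted reports have a shared error with covariance $T\succeq0$ and independent errors with covariance $\Sigma_A$. We assume $\Lambda,\Sigma,\Sigma_A\succ0$.

### 2.1 Reports and optimal workload

Under protocol $g\in\{H,A\}$, the panel mean has error covariance $\Omega_g$ and the AC's posterior has covariance $V_g$, where

$$\Omega_H=\Sigma/K,\qquad \Omega_A=T+\Sigma_A/K,\qquad V_g=(\Lambda^{-1}+\Omega_g^{-1})^{-1}.$$

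We condition on the reports and omit $g$ except when comparing protocols. Thus $V$ is an arbitrary positive definite matrix.

The AC has $L$ assessment tasks. Spending $t_\ell$ on task $\ell$ reveals $a_\ell^\top x$ with independent Gaussian noise of variance $1/t_\ell$. Effort is measured in units of cost, so a task-specific price $c_\ell$ is absorbed by replacing $a_\ell$ with $a_\ell/\sqrt{c_\ell}$. For $t\in\mathbb R_+^L$, write $|t|=\sum_\ell t_\ell$ and

$$J(t)=\sum_\ell t_\ell a_\ell a_\ell^\top,\qquad V(t)=(V^{-1}+J(t))^{-1},\qquad \mathcal R(t)=\theta^\top V(t)\theta .$$

Here $\mathcal R(t)$ is the posterior variance of $q$. The optimal workload is

$$W(\varepsilon)=\min\{|t|:\mathcal R(t)\le\varepsilon\},$$

with $W(\varepsilon)=\infty$ if the target is infeasible.

### 2.2 Myopic verification

Let $w(t)=V(t)\theta$. The *marginal value* of task $\ell$ is $-\partial_\ell\mathcal R(t)=(a_\ell^\top w(t))^2$. Let $\lambda(t)\ge0$ be the square root of the largest marginal value.

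A *schedule* is a coordinatewise nondecreasing path $t(b)\in\mathbb R_+^L$ with $|t(b)|=b$ for all $b\ge0$. Every schedule is Lipschitz.

**Definition 2.1 (Myopic schedule).** A schedule is *myopic* if, for almost every $b$, $\dot t_\ell(b)>0$ only for tasks of largest marginal value at $t(b)$. Its workload is

$$W^{\rm my}(\varepsilon)=\inf\{b:\mathcal R(t(b))\le\varepsilon\}.$$

Myopic schedules exist (Appendix A), and our upper bounds hold for all of them. A myopic schedule depends neither on the target nor on the observed values. It is a checklist that can be written down before verification starts.

## 3 Myopic Verification Is Nearly Optimal

**Theorem 3.1.** *For every covariance, rubric, assessment menu, and target $\varepsilon>0$,*

$$W(\varepsilon)\le W^{\rm my}(\varepsilon)\le\rho_*\,W(\varepsilon).$$

*No smaller constant is valid, even with $d=2$ attributes.*

The proof is in Appendix B. It tracks the linear combination of attributes that an optimal plan would measure. The covariance of this combination with quality is bounded by a multiple of $\lambda$. The myopic AC can reduce this covariance only by learning about the combination, which also forces $\lambda$ to fall. A potential function balances these two effects exactly.

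**Scope.** The proof also applies to $\mathcal R(t)=\operatorname{tr}(\Theta^\top V(t)\Theta)$ for any matrix $\Theta$. It therefore covers several rubrics at once, Bayesian A-optimal design, and average prediction variance on a finite set in Gaussian process regression.

Normality is not needed to meet the target. For any uncorrelated errors with the stated means and covariances, $\mathcal R(t)$ is the mean-squared error of the best linear estimator. For Gaussian errors, every adaptive policy with mean-squared error at most $\varepsilon$ has expected cost at least $W(\varepsilon)$ (Anonymous, 2026, Proposition 2.2). The myopic schedule is thus within $\rho_*$ of the minimax workload over all these error laws.

**A two-attribute instance.** Let $V=I$ and $q=x_1$, and let $x_2$ represent the paper's polish. The tasks are $a_1=(9,2)^\top$ and $a_2=(5,1)^\top$. The first gives a stronger signal but is more contaminated by polish.

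At $\varepsilon=2/47$, the myopic AC spends 2 units on the first task and then 9 on the second. The optimal AC spends only the 9 units on the second, so the myopic AC's first 2 units are entirely wasted. Yet the first task is the only optimal choice for sufficiently modest targets. No schedule is optimal for all targets in this instance.

## 4 One Checklist Serves Every Decision

We now compare the myopic schedule with fully adaptive policies. As in Liang et al. (2022), the AC observes

$$dZ_\ell=\dot t_\ell\,a_\ell^\top x\,db+\sqrt{\dot t_\ell}\;d\mathcal B_\ell ,$$

where the $\mathcal B_\ell$ are independent Brownian motions. A *policy* chooses $\dot t$ from past observations and independent randomization. It stops at an almost surely finite cost $C$ and returns a decision $D$ in a standard Borel space. Policies that take a sequence of discrete measurements are a special case.

**Theorem 4.1.** *Fix a myopic schedule. For every policy with decision $D$ and cost $C$, there is a policy that follows the myopic schedule, stops at a cost $C'$, and returns a pair $(D',\widetilde C)$ such that*

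$$(q,D',\widetilde C)\overset{d}{=}(q,D,C),\qquad C'\le\rho_*\widetilde C\quad\text{almost surely}.$$

*No smaller constant is valid, even for accept-or-reject decisions.*

The theorem preserves the entire joint law of quality and decision. Both types of decision error are therefore unchanged, as is every other expected loss based on $q$. The mean and every quantile of the cost rise by a factor of at most $\rho_*$. Equivalently, a myopic AC who works $\rho_*$ times as fast can match any policy under any deadline or discounting. This replaces the covariance restrictions of Liang et al. (2022) with a universal factor.

The theorem also shows that the curve $W(\cdot)$ determines the cost of reliable decisions up to this factor. Let $W^{\rm dec}(\delta)$ be the infimum of the expected cost of deciding whether $q\ge\bar q$ with error probability at most $\delta$. Let $X$ be a standard Brownian motion started at the report-only estimate of $q$, and let $\Phi$ be the standard normal distribution function. Define

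$$\underline W(\delta)=\inf\left\{\mathbb E\,W(\mathcal R(0)-\tau):\ \mathbb E\,\Phi\!\left(-\frac{|X_\tau-\bar q|}{\sqrt{\mathcal R(0)-\tau}}\right)\le\delta\right\},$$

where $\tau<\mathcal R(0)$ ranges over randomized stopping times of $X$.

**Corollary 4.2.** *For every $\delta>0$, $\ \underline W(\delta)\le W^{\rm dec}(\delta)\le\rho_*\underline W(\delta)$. The upper bound uses only the myopic schedule.*

Up to the factor $\rho_*$, the AC's control problem over $L$ tasks is a one-dimensional stopping problem.

## 5 Dominant Reviews Can Increase Myopic Workload

For an optimal AC, panel dominance $\Omega_A\preceq\Omega_H$ rules out any increase in workload. For a myopic AC it does not.

**Theorem 5.1.** *If $\Omega_A\preceq\Omega_H$, then for every rubric, menu, and target,*

$$W_A^{\rm my}(\varepsilon)\le\rho_*W_H(\varepsilon)\le\rho_*W_H^{\rm my}(\varepsilon).$$

*Conversely, for every $K\ge1$ and $\rho<\rho_*$ there is an instance with $T+\Sigma_A\prec\Sigma$ and $\Omega_A\prec\Omega_H$ in which both myopic workloads are positive and finite, and*

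$$W_A^{\rm my}(\varepsilon)>\rho\,W_H^{\rm my}(\varepsilon).$$

In this instance, each report and the panel as a whole are strictly more accurate in every direction. The better reports remove confounding from checks that the AC would otherwise have abandoned almost at once. Those checks now look attractive, although a later check supersedes them.

**What human input guarantees.** Suppose reviewers put weight $e\in[0,1]$ on their own judgment, so that $\Omega_A=(1-e)^2\Omega_D+e^2\Omega_H$, where $\Omega_D$ is the error covariance of the mean AI draft. Anonymous (2026, Theorem 4.1 and its proof) shows that dominance holds exactly when

$$e\ge\frac{(r-1)_+}{r+1},\qquad r=\lambda_{\max}\big(\Omega_H^{-1/2}\Omega_D\Omega_H^{-1/2}\big).$$

By Theorem 5.1, this amount of input caps a myopic AC's workload increase at 34.6%. Dominance alone guarantees no more.

## 6 Indivisible Checks Cost More When They Are Precise

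Suppose tasks are performed in whole units and may be repeated with fresh noise. The *greedy* rule performs the unit that lowers $\mathcal R$ most. This also describes a sequence of reviewers, each choosing the check that most improves the current estimate, as in Liang & Mu (2020).

Let $t^{(n)}$ be the greedy allocation after $n$ steps. The *leverage* of an instance is $\max_\ell a_\ell^\top Va_\ell$, the largest signal-to-noise ratio of a single check. Define

$$\rho(h)=\sup\{\,n/|t^*|:\ \mathcal R(t^*)<\mathcal R(t^{(n)})\,\}.$$

The supremum is over all instances with leverage at most $h$, in all dimensions, and over all $n$ and $t^*\in\mathbb R_+^L$. Thus $\lceil\rho(h)W(\varepsilon)\rceil$ greedy checks always meet a feasible target $\varepsilon$.

**Theorem 6.1.** *For every $h>0$,*

$$\rho_*\le\rho(h)\le\frac{\pi^2}4(1+h).$$

*Moreover, $\rho(h)=\rho_*+O(\sqrt h)$ as $h\to0$, and $\rho(h)/h\to\pi^2/4$ as $h\to\infty$. The upper bounds also hold for trace criteria.*

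Severe learning traps therefore require individually precise checks, whatever the number of attributes or the horizon.

Since $\mathcal R(t/c)\le c\,\mathcal R(t)$ for $c\ge1$, the risk ratio at equal budgets is also at most $\rho(h)$. For repeatable tasks of small leverage, this improves the constant $1.582$ of Mussmann (2026) to $1.346$. His risk bound remains better at large leverage, and it also covers tasks that cannot be repeated.

## 7 Conclusion

With divisible effort, never looking ahead costs an AC a factor of exactly $\rho_*$ in the worst case. The bound is uniform over correlations, targets, and decisions about quality. Our analysis assumes known covariances and repeatable checks, and the decision results use Gaussian errors and a scalar quality. We do not determine $\rho(h)$ at intermediate leverage, or the best ratio attainable by a non-myopic checklist.

## A Proofs for Section 2

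**Lemma A.1 (Limits of nearly myopic schedules).** *Fix $b_0>0$ and let $\delta_n\to0$. Suppose that, almost everywhere on $[0,b_0]$, schedule $t^n$ uses only tasks whose marginal value is within $\delta_n$ of the largest. Then a subsequence converges uniformly on $[0,b_0]$ to a schedule that is myopic there.*

*Proof.* The schedules are uniformly Lipschitz, so a subsequence converges uniformly to a schedule $t$. Suppose task $\ell$ is not a maximizer at $t(b)$. Marginal values are continuous. Hence there is a fixed neighborhood of $b$ on which $t^n$ does not use $\ell$, for all large $n$ in the subsequence. So $t_\ell$ is constant on that neighborhood. □

To construct a myopic schedule, choose a maximizer at each multiple of $1/n$ and use it for the next $1/n$ units. Lemma A.1 gives a myopic schedule on $[0,1]$. Restarting from its endpoint extends it indefinitely.

## B Proofs for Section 3

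### B.1 Preliminaries

For the upper bounds, we allow $J(t)=\sum_\ell t_\ell M_\ell$ with arbitrary $M_\ell\succeq0$. Marginal values are then $w^\top M_\ell w$. Trace criteria are the special case with covariance $I\otimes V$, rubric $\operatorname{vec}\Theta$, and $M_\ell=I\otimes a_\ell a_\ell^\top$.

Fix a comparison allocation $t^*$, and put

$$B=|t^*|,\quad w^*=w(t^*),\quad v=J(t^*)w^*,\quad N=w^{*\top}J(t^*)w^*,\quad \beta=\sqrt{NB},$$

$$\phi(t)=v^\top V(t)\theta,\qquad \sigma(t)=v^\top V(t)v.$$

**Lemma B.1.** *For every allocation $t$ and every $c\ge0$:*

*(i) $\phi(t)\le\beta\lambda(t)$;*

*(ii) $\mathcal R(0)-2\phi(0)+\sigma(0)+2c\beta\le\mathcal R(t^*)+c^2B$;*

*(iii) if $\lambda(t)=0$, then $\mathcal R(t)\le\mathcal R(t^*)$.*

*Proof.* We have $\phi(t)=w^{*\top}J(t^*)w(t)$ and $w(t)^\top J(t^*)w(t)\le B\lambda(t)^2$. Cauchy–Schwarz gives (i).

Since $V^{-1}w^*=\theta-v$,

$$\mathcal R(t^*)=w^{*\top}(V^{-1}+J(t^*))w^*=(\theta-v)^\top V(\theta-v)+N.$$

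Expanding the quadratic form and using $2c\sqrt{NB}\le N+c^2B$ gives (ii).

If $\lambda(t)=0$, then $\phi(t)\le0$. Therefore

$$\mathcal R(t)\le(\theta-v)^\top V(t)(\theta-v)\le(\theta-v)^\top V(\theta-v)\le\mathcal R(t^*).\qquad\square$$

Along a myopic schedule, we regard all these quantities as functions of $b$.

**Lemma B.2 (Myopic dynamics).** *The function $\lambda$ is nonincreasing, and strictly decreasing while positive. For almost every $b$ with $\lambda(b)>0$, there is a number $m$ such that*

$$\dot{\mathcal R}=-\lambda^2,\qquad \dot\phi=-\lambda m,\qquad \dot\sigma\le-m^2,\qquad |\dot\lambda|\,\sigma\ge\lambda m^2 .$$

*Proof.* Write $V_b=V(t(b))$ and $\dot J=\sum_\ell\dot t_\ell M_\ell$. Then $\dot V_b=-V_b\dot JV_b$. Myopia gives $w^\top\dot Jw=\lambda^2$, which is the first identity.

The function $\lambda^2$ is locally Lipschitz. Take $b>0$ at which it and $t$ are differentiable and the condition in Definition 2.1 holds. For each maximizing task $\ell$, the nonnegative function $\lambda^2-w^\top M_\ell w$ vanishes at $b$. Its derivative therefore vanishes there too. Averaging with weights $\dot t_\ell$ gives

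$$\frac{d}{db}\lambda^2=2w^\top\dot J\dot w=-2(\dot Jw)^\top V_b(\dot Jw)\le0 .$$

When $\lambda>0$, set $u=\dot Jw/\lambda$ and $m=v^\top V_bu$. Since $u^\top w=\lambda$, we have $u\ne0$ and $\dot\lambda=-\lambda\,u^\top V_bu<0$. Also $\dot\phi=v^\top\dot w=-\lambda m$. Two applications of Cauchy–Schwarz finish the proof:

$$m^2\le\sigma\,u^\top V_bu=\frac{\sigma|\dot\lambda|}{\lambda},\qquad \lambda^2m^2=\big((V_bv)^\top\dot Jw\big)^2\le(-\dot\sigma)\lambda^2.\qquad\square$$

### B.2 The weights

The root $z$ in (1) is unique, because the left side increases from $0$ to $\infty$ and the right side is positive and decreasing. Let $\kappa=1/(1-z^2)$. For $s\ge1$, define

$$F(s)=\min\{1,\kappa(1-s^{-2})\},\qquad \omega(s)=\max\{1/\kappa,\ 1-s^{-2}\},$$

$$G(s)=\begin{cases}\kappa^2(1-1/s)^2,&s\le1/z,\\ 1-s^{-1}\operatorname{artanh}(1/s),&s\ge1/z.\end{cases}$$

By (1), both branches of $G$ equal $(1+z)^{-2}$ at $s=1/z$. Thus $F$ and $G$ are continuous and nondecreasing, vanish at $1$, and tend to $1$ at infinity.

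The derivative of $sG(s)$ is $\kappa^2(1-s^{-2})$ on the first branch and $(1-s^{-2})^{-1}$ on the second. Consequently,

$$F=\omega\,(G+sG'),\qquad \omega^2(G+sG')=1-s^{-2}. \tag{2}$$

Finally, let $P(s)=\int_1^syF'(y)\,dy$. Then

$$P(\infty)=\int_1^{1/z}2\kappa y^{-2}\,dy=\frac2{1+z}=\sqrt{\rho_*}. \tag{3}$$

### B.3 Full statement and proof of the upper bound

**Theorem B.3.** *For every myopic schedule, every $\bar b\ge0$, and every allocation $t^*$,*

$$\mathcal R(t(\bar b))+\lambda(\bar b)^2\,\bar b\ \le\ \mathcal R(t^*)+\rho_*\,\lambda(\bar b)^2\,|t^*|.$$

*Proof.* If $\lambda(\bar b)=0$, apply Lemma B.1(iii). Otherwise rescale $\theta$ so that $\lambda(\bar b)=1$. This preserves myopia and multiplies both sides by the same constant. Now $\lambda\ge1$ on $[0,\bar b]$. Define

$$\Psi(b)=2F(\lambda)\phi-G(\lambda)\sigma-2\beta P(\lambda).$$

This function is Lipschitz on $[0,\bar b]$, and $\Psi(\bar b)=0$. By Lemma B.1(i), Lemma B.2, and (2), almost everywhere,

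$$\begin{aligned}
-\dot\Psi&=2F\lambda m+G\dot\sigma+2|\dot\lambda|F'\,(\phi-\beta\lambda)-G'\,|\dot\lambda|\sigma\\
&\le2F\lambda m-(G+\lambda G')m^2\\
&=(G+\lambda G')(2\omega\lambda m-m^2)\\
&\le(G+\lambda G')\,\omega^2\lambda^2=\lambda^2-1 .
\end{aligned}$$

Integrating gives $\Psi(0)\le\mathcal R(0)-\mathcal R(t(\bar b))-\bar b$.

For $s\ge\lambda(0)$, the function $2F(s)\phi(0)-G(s)\sigma(0)-2\beta P(s)$ is nonincreasing, because $\phi(0)\le\beta s$ and $\sigma(0)\ge0$. Letting $s\to\infty$ and using (3),

$$\Psi(0)\ge2\phi(0)-\sigma(0)-2\beta\sqrt{\rho_*}.$$

Combine the two bounds on $\Psi(0)$ and apply Lemma B.1(ii) with $c=\sqrt{\rho_*}$. □

Take $t^*$ optimal for $\varepsilon$ and $\bar b=\rho_*|t^*|$. Then $\mathcal R(t(\bar b))\le\varepsilon$, so $W^{\rm my}\le\rho_*W$. The inequality $W\le W^{\rm my}$ holds by definition.

### B.4 The constant is sharp

Let $q=x_1$, $V^{-1}=\operatorname{diag}(1,y_0)$, and $a_\ell=(\mu_\ell,\alpha_\ell)^\top$. The Schur complement formula gives

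$$\frac1{\mathcal R(t)}=1+\min_\xi\Big\{y_0\xi^2+\sum_\ell t_\ell(\mu_\ell-\alpha_\ell\xi)^2\Big\}. \tag{4}$$

The minimizer is

$$\xi(t)=\frac{\sum_\ell t_\ell\alpha_\ell\mu_\ell}{y_0+\sum_\ell t_\ell\alpha_\ell^2},$$

and $\partial_\ell(1/\mathcal R)=(\mu_\ell-\alpha_\ell\xi(t))^2$. A myopic AC therefore maximizes $|\mu_\ell-\alpha_\ell\xi(t)|$.

*Step 1: the menu.* Define

$$\alpha^*(r)=\max\{1,\kappa(1-r^2)\},\qquad p(r)=\kappa/\alpha^*(r)-1.$$

Thus $p(r)=r^2/(1-r^2)$ for $r\le z$, and $p(r)=\kappa-1$ for $r\ge z$.

Choose $0<r_0<\dots<r_{L-1}=z<r_L=1$. Let $\alpha(r)$ equal $\alpha_\ell:=\alpha^*(r_{\ell-1})$ on the $\ell$th interval $[r_{\ell-1},r_\ell)$. Then $\kappa\ge\alpha_1>\dots>\alpha_L=1$ and $\alpha\ge\alpha^*$. Set

$$y_0=\kappa r_0,\qquad \Xi(r)=\int_{r_0}^r\frac{ds}{\alpha(s)s^2}.$$

The function $1/r+\alpha_\ell\Xi(r)$ is constant on the $\ell$th interval. Let $\mu_\ell$ be its value there.

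*Step 2: the myopic schedule.* Parametrize cost by $db=\kappa\,\alpha(r)^{-2}dr$, and use task $\ell$ while $r$ lies in the $\ell$th interval. The denominator of $\xi(t)$ is then $\kappa r$. Its numerator is $\kappa r\,\Xi(r)$, since both vanish at $r_0$ and have derivative $\kappa\mu_\ell/\alpha_\ell$. Hence $\xi=\Xi(r)$ along this schedule.

For any task $k$, the function $\mu_k-\alpha_k\Xi(r)-1/r$ vanishes on the $k$th interval. Its derivative $(1-\alpha_k/\alpha(r))/r^2$ is positive before that interval and negative after it. So $\mu_k-\alpha_k\Xi(r)\le1/r$, with equality only on $[r_{k-1},r_k]$.

For the other sign,

$$\mu_k-\alpha_k\Xi(r)\ge\mu_k-\alpha_k\Xi(1)=1-\int_{r_k}^1\Big(\frac{\alpha_k}{\alpha(s)}-1\Big)\frac{ds}{s^2}\ge1-\int_0^1\frac{p(s)}{s^2}\,ds .$$

The last integral is $\operatorname{artanh}z+z/(1+z)=1+(1+z)^{-2}<2$. Thus $\mu_k-\alpha_k\Xi(r)>-1\ge-1/r$, and the schedule is myopic.

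It is the only myopic schedule up to $r=1$. Indeed, for $\xi\in[0,\Xi(1)]$, every maximizer has $\mu_\ell-\alpha_\ell\xi>0$, so using it strictly increases $\xi$. Ties occur at only finitely many values of $\xi$.

*Step 3: the two workloads.* At $r=1$, the cost and the gain in precision are

$$\bar b=\int_{r_0}^1\frac{\kappa\,dr}{\alpha^2},\qquad U=\int_{r_0}^1\frac{\kappa\,dr}{\alpha^2r^2}.$$

Set $\varepsilon=1/(1+U)$, so that $W^{\rm my}(\varepsilon)=\bar b$. By (4), spending $B$ on task $L$ alone gains $\mu_L^2/(1/y_0+1/B)$, where $\mu_L=1+\Xi(1)$. Hence $W(\varepsilon)\le B$ whenever

$$\frac1B=\frac{\mu_L^2}{U}-\frac1{\kappa r_0}>0 .$$

*Step 4: the limit.* Refine the partition of $[r_0,z]$, so that $\alpha\to\alpha^*$ uniformly. With $I_j=\int_{r_0}^1p(r)^jr^{-2}dr$, we obtain

$$\kappa\mu_L\to r_0^{-1}+\kappa-1+I_1,\qquad \kappa U\to r_0^{-1}-1+2I_1+I_2 .$$

Now let $r_0\to0$. Both $I_1$ and $I_2$ converge, and so

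$$\frac\kappa B\to2\kappa-1-\int_0^1\frac{p^2}{r^2}\,dr,\qquad \kappa\bar b\to\int_0^1(1+p)^2\,dr .$$

Write $A=\operatorname{artanh}z$. Direct integration gives

$$\int_0^1\frac{p^2}{r^2}\,dr=\frac{\kappa z-A}2+\frac{\kappa z^3}{1+z},\qquad \int_0^1(1+p)^2\,dr=\frac{\kappa z+A}2+\frac\kappa{1+z}.$$

By (1), $A/\kappa=2/(1+z)-z$. Substituting, both $1/B$ and $\bar b$ tend to $2/(1+z)$. Therefore $\bar b/B\to\rho_*$, which completes the proof of Theorem 3.1. □

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

*Step 1: the posterior.* Task choices and stopping depend only on the observed past. The likelihood of the record at a finite stopping time is therefore proportional to

$$\exp\Big\{\sum_\ell Z_\ell\,a_\ell^\top x-\tfrac12x^\top J(t)x\Big\}.$$

Under any policy, the posterior of $q$ is thus $\mathcal N(\widehat q,\mathcal R(t))$, and $\widehat q$ is a continuous martingale. The conditional second moment $\widehat q^{\,2}+\mathcal R(t)$ is also a martingale. Hence $\widehat q$ has quadratic variation $\mathcal R(0)-\mathcal R(t)$.

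*Step 2: a change of clock.* For the given policy, put $\tau=\mathcal R(0)-\mathcal R(t(C))$. Apply the Dambis–Dubins–Schwarz theorem (Revuz & Yor, 1999, Section V.1) to $\widehat q$ stopped at $C$. On an enlarged filtered space, it gives a Brownian motion $X$ started at $\widehat q_0$ for which $\tau$ is a stopping time and $\widehat q_C=X_\tau$. By the definition of $W$,

$$W(\mathcal R(0)-\tau)\le C\quad\text{almost surely}. \tag{5}$$

Let $Q_s(X)=\mathbb P(\tau\le s\mid X)$ be a regular conditional distribution function. The increments of $X$ after time $s$ are independent of the filtration at $s$. So $Q_s(X)$ depends, almost surely, only on the path up to $s$.

*Step 3: the myopic policy.* Under the myopic schedule, the posterior mean indexed by its deterministic quadratic variation is also a Brownian motion $X'$. Extend it by independent increments beyond the range of that clock. Draw an independent uniform variable $\Upsilon$ on $(0,1)$ and set

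$$\tau'=\inf\{s:Q_s(X')\ge\Upsilon\}.$$

This is a randomized stopping time, and $(X',\tau')$ has the law of $(X,\tau)$.

Stop at cost $C'=W^{\rm my}(\mathcal R(0)-\tau')$. By (5) and Theorem 3.1, this cost is finite almost surely, so the extension of $X'$ is never used. Then draw $(D',\widetilde C)$ from the conditional law of $(D,C)$ given $(X_\tau,\tau)$, evaluated at $(X'_{\tau'},\tau')$.

Under the original policy, $q$ is $\mathcal N(X_\tau,\mathcal R(0)-\tau)$ given the entire record. Under the new policy, the same holds with $(X'_{\tau'},\tau')$. Thus $(q,D',\widetilde C,\tau')$ has the law of $(q,D,C,\tau)$. By Theorem 3.1 and (5),

$$C'\le\rho_*W(\mathcal R(0)-\tau')\le\rho_*\widetilde C\quad\text{almost surely}.$$

*Step 4: sharpness.* Use the instance of Appendix B.4 with $\widehat q_0=0$. Spend $B$ on task $L$ and accept if $\widehat q\ge0$. The probability of missing the sign of $q$ is $\pi^{-1}\arcsin\sqrt\varepsilon$.

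A myopic policy whose cost never exceeds some $b<\bar b$ has error probability at least $\pi^{-1}\arcsin\sqrt{\mathcal R(t(b))}$, which is strictly larger. Any valid constant is therefore at least $\bar b/B$, and this ratio can be made arbitrarily close to $\rho_*$. □

### C.2 Proof of Corollary 4.2

Given its record, any policy errs with probability at least $\Phi(-|X_\tau-\bar q|/\sqrt{\mathcal R(0)-\tau})$. By Step 3, $\tau$ may be replaced by a randomized stopping time of $X$. Together with (5), this gives the lower bound.

For the upper bound, take a feasible $\tau$ with finite objective. Stop the myopic schedule when the variance has fallen by $\tau$, and accept if $\widehat q\ge\bar q$. The error probability is at most $\delta$. By Theorem 3.1, the cost is at most $\rho_*W(\mathcal R(0)-\tau)$. □

## D Proofs for Section 5

*Proof of Theorem 5.1.* Dominance gives $V_A(t)\preceq V_H(t)$ for all $t$, so $W_A\le W_H$. The first claim follows from Theorem 3.1.

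For the converse, fix an instance from Appendix B.4 with $\bar b/B>\rho$. For each $\ell<L$, add a new attribute that has rubric weight zero and enters only task $\ell$, with coefficient one. For $0<\delta<1$, let

$$V_H^{-1}=\operatorname{diag}(1,y_0,\delta I),\qquad V_A^{-1}=(1+\delta)\operatorname{diag}(1,y_0,\delta^{-1}I).$$

These posteriors arise from the primitives

$$\Lambda=2V_H,\quad \Omega_g=(V_g^{-1}-\Lambda^{-1})^{-1},\quad \Sigma=K\Omega_H,\quad T=\tfrac12\Omega_A,\quad \Sigma_A=\tfrac K2\Omega_A .$$

Then $\Omega_A\prec\Omega_H$ and $T+\Sigma_A\preceq K\Omega_A\prec\Sigma$. We now let $\delta\to0$.

*Assisted reports.* The variances of the new attributes vanish. Since $V(t)=V(I+J(t)V)^{-1}$, the risk and the marginal values converge to those of the two-attribute instance, uniformly on bounded sets. By Lemma A.1 and the uniqueness in Appendix B.4, all myopic schedules converge on $[0,\bar b]$ to the schedule constructed there. Its risk exceeds $\varepsilon$ before $\bar b$, so $\liminf W_A^{\rm my}(\varepsilon)\ge\bar b$.

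*Human-only reports.* Eliminating the new attributes gives (4) with $t_\ell$ replaced by $\delta t_\ell/(\delta+t_\ell)\le\delta$ for each $\ell<L$. Uniformly on $|t|\le2B$, the minimizer $\xi$ therefore converges to $t_L\mu_L/(y_0+t_L)$. For small $\delta$, the derivative $\partial_L(1/\mathcal R)=(\mu_L-\xi)^2$ is thus bounded away from zero on this set. For $\ell<L$,

$$\partial_\ell(1/\mathcal R)=\Big(\frac\delta{\delta+t_\ell}\Big)^2(\mu_\ell-\alpha_\ell\xi)^2 .$$

Such a task can be a maximizer only while $t_\ell=O(\delta)$. Hence $t_L(b)\ge b-O(\delta)$ for $b\le2B$. The target is met once $t_L\ge B$, so $W_H^{\rm my}(\varepsilon)\le B+O(\delta)$.

Both workloads are positive for small $\delta$, and the first claim shows that $W_A^{\rm my}(\varepsilon)$ is finite. Their ratio eventually exceeds $\rho$. □

## E Proofs for Section 6

### E.1 Preliminaries

We use the notation of Appendix B.1, with subscript $k$ for values after $k$ greedy steps. Leverage at most $h$ means $V^{1/2}M_\ell V^{1/2}\preceq hI$ for all $\ell$, a condition preserved by the reduction for trace criteria. Put

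$$\gamma_k=\sqrt{\mathcal R_k-\mathcal R_{k+1}},\qquad \Delta\phi_k=\phi_k-\phi_{k+1},\qquad \Delta\sigma_k=\sigma_k-\sigma_{k+1}.$$

Let $S=V_k^{1/2}M_\ell V_k^{1/2}$ and $y=V_k^{1/2}\theta$. Since $V_k\preceq V$, we have $S\preceq hI$. Task $\ell$ therefore gains

$$y^\top S(I+S)^{-1}y\ge\frac{w_k^\top M_\ell w_k}{1+h}.$$

Together with $V_k-V_{k+1}\succeq0$, this gives

$$\lambda_k^2\le(1+h)\gamma_k^2,\qquad 2c\,\Delta\phi_k\le\Delta\sigma_k+c^2\gamma_k^2\quad\text{for all }c\in\mathbb R. \tag{6}$$

Fix $n$. If $\gamma_k=0$ for some $k\le n$, Lemma B.1(iii) gives $\mathcal R_n\le\mathcal R(t^*)$. Otherwise rescale $\theta$ so that $\min_{k\le n}\gamma_k=1$.

Let $s_k=\min_{j\le k}\gamma_j$. For $s\ge1$, let $k(s)\le n$ be the first index with $\gamma_k\le s$. Then $k<k(s)$ exactly when $s<s_k$. Also $\phi_{k(s)}\le\beta\sqrt{1+h}\,s$, by Lemma B.1(i) and (6).

Let $f$ be any continuous distribution function on $[1,\infty)$ with $f(1)=0$. Integrating $\phi_0=\phi_{k(s)}+\sum_{k<k(s)}\Delta\phi_k$ against $df(s)$ gives

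$$\phi_0\le\beta\sqrt{1+h}\int s\,df(s)+\sum_{k<n}f(s_k)\Delta\phi_k. \tag{7}$$

### E.2 The bound for every leverage

Take $f(s)=\sqrt{1-s^{-2}}$, for which $\int s\,df=\pi/2$. By (6) and $s_k\le\gamma_k$,

$$2f(s_k)\Delta\phi_k-\Delta\sigma_k\le(1-s_k^{-2})\gamma_k^2\le\gamma_k^2-1 .$$

Since $\sigma_0\ge\sum_{k<n}\Delta\sigma_k$, inequality (7) yields

$$2\phi_0-\sigma_0\le\pi\beta\sqrt{1+h}+\mathcal R_0-\mathcal R_n-n .$$

Lemma B.1(ii) now gives $\mathcal R_n+n\le\mathcal R(t^*)+\frac{\pi^2}4(1+h)B$. Hence $\rho(h)\le\frac{\pi^2}4(1+h)$.

### E.3 Small leverage

For the lower bound, multiply the tasks in Appendix B.4 by $\sqrt\delta$. One unit then equals $\delta$ units of the original effort, and the leverage vanishes with $\delta$. By (6), Lemma A.1, and uniqueness, the rescaled greedy paths converge on $[0,\bar b]$ to the myopic schedule. Hence $\rho(h)\ge\bar b/B$ for every $h>0$, and so $\rho(h)\ge\rho_*$.

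For the upper bound, let $\eta=\sqrt h\le1$. Below, $C_1,C_2,C_3$ are absolute constants.

*Step 1: an inequality for blocks of steps.* For $i\le j$, expanding the quadratic form gives

$$\begin{aligned}(w_i-w_j)^\top V_j^{-1}(w_i-w_j)&=w_i^\top(V_j^{-1}-V_i^{-1})w_i-(\mathcal R_i-\mathcal R_j)\\&\le\sum_{i\le k<j}(\lambda_i^2-\gamma_k^2).\end{aligned}$$

Take $i=k(e^\eta s)$ and $j=k(s)$. The block is $\mathcal K_s=\{k<n:s<s_k\le e^\eta s\}$. Since $\phi_i-\phi_j=v^\top(w_i-w_j)$, Cauchy–Schwarz and (6) give, for every $c\in\mathbb R$,

$$2c\sum_{k\in\mathcal K_s}\Delta\phi_k\le\sigma_{k(s)}+c^2\sum_{k\in\mathcal K_s}\big((1+h)e^{2\eta}s^2-\gamma_k^2\big). \tag{8}$$

*Step 2: averaging.* Extend $F$ and $G$ by zero, and $\omega$ by $1/\kappa$, to $(0,1)$. Define

$$\langle\psi\rangle(s)=\int_0^1\psi(se^{-\eta u})\,du,\qquad \chi(s)=\omega(s)^2sG'(s)\ge0.$$

We combine three relations. The first is (7) with $f=\langle F\rangle$, for which $\int s\,df\le e^\eta\sqrt{\rho_*}$ by (3). The second is the identity

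$$\sigma_0=\int\sigma_{k(s)}\,dG(s)+\sum_{k<n}G(s_k)\Delta\sigma_k .$$

The third is (8) with $c=\omega(s)/\eta$, integrated against $dG(s)$. Using $F-\omega sG'=\omega G$ and $s_k\le\gamma_k$, they give

$$2\phi_0-\sigma_0\le2\beta e^\eta\sqrt{(1+h)\rho_*}+\sum_{k<n}E_k,$$

where

$$E_k=2\langle\omega G\rangle(s_k)\,\Delta\phi_k-G(s_k)\Delta\sigma_k+\gamma_k^2\int_0^1\chi(s_ke^{-\eta u})\,\frac{(1+h)e^{2\eta(1-u)}-1}{\eta}\,du .$$

*Step 3: bounding each term.* Apply (6) with $c=\omega$, multiply by $G$, and average. Since $\langle G\rangle\le G$, the first two terms of $E_k$ total at most $\gamma_k^2\langle\omega^2G\rangle(s_k)$.

The fraction in the integral is at most $1+(1-2u)+C_1\eta$. By Appendix B.2, $\chi$ is continuous and piecewise smooth, with $\chi(s)+s|\chi'(s)|\le C_2s^{-2}$. Since $\int_0^1(1-2u)\,du=0$, the integral is at most $\langle\chi\rangle(s_k)+C_3\eta s_k^{-2}$.

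By (2), $\langle\omega^2G+\chi\rangle(s_k)\le1-s_k^{-2}$. For $C_3\eta<1$, it follows that

$$E_k\le\gamma_k^2-(1-C_3\eta)\frac{\gamma_k^2}{s_k^2}\le\gamma_k^2-(1-C_3\eta).$$

Summing and applying Lemma B.1(ii),

$$\mathcal R_n+(1-C_3\eta)\,n\le\mathcal R(t^*)+(1+h)e^{2\eta}\rho_*B .$$

Hence $\rho(h)\le\rho_*+O(\sqrt h)$.

### E.4 Large leverage

Fix $u_0\in(0,\pi/2)$ and put $\zeta=\pi/2-u_0$. Let $\gamma_k=1/\sin(u_0+k\zeta/n)$ for $0\le k\le n$, and take $h>\gamma_0^2$.

Let $V=I$, with coordinate vectors $\mathbf e_0,\dots,\mathbf e_{n+1}$. Define the rubric and a vector $a$ by

$$\theta_k=\gamma_k\sqrt{\frac{1+h}h},\qquad a_k=\sqrt{1+h}\,\Big(1-\frac{\gamma_{k+1}}{\gamma_k}\Big)\qquad(k<n).$$

Set $a_n=1/n$ and $a_{n+1}=\theta_{n+1}=0$, and choose $\theta_n$ so that $a^\top\theta=\sqrt h\,\gamma_0$. The tasks are $\sqrt h\,\mathbf e_k$ for $k<n$, together with the pair $a\pm\sqrt{h-1}\,\mathbf e_{n+1}$. Since $\|a\|^2=O(1/n)$, the leverage is $h$ for large $n$.

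We claim that greedy performs the coordinate tasks in order. Suppose it has performed tasks $0,\dots,k-1$ once each.

- Task $k$ gains $\gamma_k^2\ge1$, and later coordinate tasks gain less.
- Repeating an earlier task gains at most $\gamma_0^2/(1+2h)<1$.
- Each task $j<k$ lowered $\operatorname{Cov}(a^\top x,q)$ by $\sqrt h(\gamma_j-\gamma_{j+1})$, so this covariance now equals $\sqrt h\,\gamma_k$. A measurement from either task of the pair has total variance above $h$, so it gains less than $\gamma_k^2$.

This proves the claim. After $n$ steps, greedy has gained $U=\sum_{k<n}\gamma_k^2$.

Spending $B/2$ on each task of the pair gains $h\gamma_0^2/(1/B+\|a\|^2)$. This equals $U$ when

$$\frac nB=\frac{nh\gamma_0^2}U-n\|a\|^2 .$$

As $n\to\infty$, Riemann sums give $U/n\to\zeta^{-1}\cot u_0$ and $n\|a\|^2\to(1+h)\zeta(\cot u_0-\zeta)$. Therefore

$$\frac nB\to\zeta\big(h\tan u_0-\cot u_0+(1+h)\zeta\big)\ge h\zeta^2-\zeta\cot u_0 .$$

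Any larger budget strictly beats greedy, so $\liminf_{h\to\infty}\rho(h)/h\ge\zeta^2$. Letting $u_0\to0$ gives $\pi^2/4$. Together with Appendices E.2 and E.3, this proves Theorem 6.1. □
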